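\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:}}{$\blacksquare$\vskip\belowdisplayskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Reconstruction on Trees:\\
Linear Estimators Are Sufficient for Polynomial Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a Markov chain with transition matrix $M$ and second eigenvalue $\lambda$
run down the $b$-ary tree. In the Kesten-Stigum phase $b\lambda^2>1$, every
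subtree carries linear estimators of its root state, whose exponential moments
were bounded by Peres and Roch. We ask whether polynomials of the level-$n$
states see anything that these estimators miss. For $M$ with positive entries
and bounded degree, they do not: all weak limits of polynomials, and of their
signs, are functions of the limiting linear estimators. This determines the
optimal accuracy of bounded-degree reconstruction above, at and below the
Kesten-Stigum threshold. The statement is false for degree $n$. The proof uses
a Bonami inequality that holds on all trees and for all irreducible $M$. When
$b\lambda^2<1$ we also show, for every irreducible $M$, that the law of a
polynomial of degree $o(\sqrt{n/\log n})$ forgets the root exponentially fast
in Kolmogorov distance.
\end{abstract}

\section{Introduction}

We begin with the model and the results, and then compare them with earlier work.

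\paragraph{Basic setup.}
Let $T$ be the infinite $b$-ary tree, $b\geq2$, with root $\rho$. Write $L_n$
for its $n$-th level and $L_n^u$ for the part of $L_n$ below a vertex $u$. Fix
an irreducible stochastic matrix $M$ on $[k]=\{1,\ldots,k\}$, $k\geq2$, with
stationary distribution $\pi$, and let $\lambda$ be the second-largest modulus
of its eigenvalues. Under $\Prob$, the root state $\xi_\rho$ has law $\pi$ and
states are passed independently along the edges through $M$. Let
$\Prob_i=\Prob[\,\cdot\,|\,\xi_\rho=i]$, and let $\cF_n$ be generated by the
states on levels $0,\ldots,n$.

Let $\kappa$ be the infimum of the nonzero entries of $\pi$ and of all powers of
$M$. Along each residue class modulo the period, $(M^t)_{ij}$ either vanishes or
has a positive limit, so $\kappa>0$. We write $M>0$ if all entries of $M$ are
positive.

A real function of finitely many states is a \emph{polynomial of degree at most
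$d$} if it is a sum of functions of at most $d$ states each. We denote by
$\cP_{n,d}$ the space of such polynomials in $(\xi_y)_{y\in L_n}$.

\paragraph{Reconstruction.}
The aim is to estimate $\xi_\rho$ from level $n$ for large $n$. Let
$\cK\subseteq\R^k$ be the $M$-invariant subspace corresponding to the
generalized eigenvectors with eigenvalues of modulus greater than $b^{-1/2}$.
For $\nu\in\cK$ and $u\in L_m$, define the \emph{linear estimator}
\begin{equation*}
S_n^u(\nu)=\sum_{y\in L_n^u}\big[(bM)^{-(n-m)}\nu\big]_{\xi_y},\qquad n\geq m,
\end{equation*}
the inverse being taken on $\cK$. For $u=\rho$ and $\nu$ a second eigenvector,
this is the estimator $S_n$ of~\cite{MP03,PR11}. It is a martingale in $n$, and
its $t$-th increment has variance at most $b^t\|(bM)^{-t}\nu\|_\infty^2$, which
is summable. Hence it converges to a limit $S^u(\nu)$ with
$\E[S^u(\nu)\,|\,\xi_u=i]=\nu_i$. Our main object is
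\begin{equation*}
\cS=\sigma\big(S^u(\nu)\ :\ u\in T,\ \nu\in\cK\big).
\end{equation*}
All $\sigma$-fields are taken modulo null sets. If $b\lambda^2\leq1$, then $\cK$
consists of the constant vectors and $\cS$ is trivial.

\paragraph{Main results.}
The first theorem says that polynomials of bounded degree see nothing beyond
$\cS$, even after thresholding.

\begin{theorem}[Sufficiency of Linear Estimators]\label{thm:suff}
Assume $M>0$ and fix $d$. Let $f_n\in\cP_{n,d}$, and let $n\to\infty$ along any
subsequence.
\begin{enumerate}
\item[(a)] If $f_n\to F$ weakly in $L^2(\Prob)$, then $F$ is $\cS$-measurable.
\item[(b)] If $\ind\{f_n>0\}\to H$ weakly in $L^2(\Prob)$, then $H$ is
$\cS$-measurable.
\end{enumerate}
\end{theorem}
Part (b) requires no normalization or regularity of $f_n$. Let
$\mathcal{T}_{n,d}$ be the set of $[k]$-valued estimators that are functions of
at most $d$ indicators $\ind\{f>0\}$ with $f\in\cP_{n,d}$.

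\begin{corollary}\label{cor}
Assume $M>0$. For every $g:[k]\to\R$,
\begin{equation*}
\lim_{d\to\infty}\lim_{n\to\infty}\min_{f\in\cP_{n,d}}\E[(f-g(\xi_\rho))^2]
=\E\big[\Var[g(\xi_\rho)\,|\,\cS]\big].
\end{equation*}
Moreover,
\begin{equation*}
\lim_{d\to\infty}\lim_{n\to\infty}\max_{\hat\xi\in\mathcal{T}_{n,d}}
\Prob[\hat\xi=\xi_\rho]=\E\Big[\max_i\Prob[\xi_\rho=i\,|\,\cS]\Big].
\end{equation*}
\end{corollary}
Some restriction on the degree is needed even when $b\lambda^2>1$. We give a
four-state example in which a bit of the root state is independent of $\cS$,
yet has correlation at least $1/2$ with a polynomial of degree
$n=\log_b|L_n|$.

The proofs use the following moment bound. Its constant does not depend on the
tree, and there is no condition on $\lambda$.

\begin{theorem}[Moment Bound for Polynomials]\label{thm:mom}
Let $M$ be irreducible. Run the chain on any finite rooted forest, with
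independent root states, each either fixed or of law $\pi$. For every polynomial
$f$ of degree at most $d$ in the states, and every $p\geq2$,
\begin{equation*}
\|f\|_p\leq\big(\kappa^{-2}\sqrt{p-1}\big)^d\,\|f\|_2 .
\end{equation*}
If $d\geq1$ and $\|f\|_2\leq1$, then
$\E\big[\exp\big(\frac{\kappa^4}{4e}|f|^{2/d}\big)\big]\leq2$.
\end{theorem}

Below the threshold we obtain a rate, and we can allow both growing degrees and
zero entries in $M$, as in proper colorings.

\begin{theorem}[Forgetting in Distribution]\label{thm:rate}
Let $M$ be irreducible with $b\lambda^2<1$. There are $c,C\in(0,\infty)$,
depending only on $b$ and $M$, such that for all $n,d\geq1$, $f\in\cP_{n,d}$ and
$i,j\in[k]$,
\begin{equation*}
\sup_{\zeta\in\R}\big|\Prob_i[f>\zeta]-\Prob_j[f>\zeta]\big|
\leq\exp\big(Cd^2\log(2d)-cn\big).
\end{equation*}
\end{theorem}
The term $d^2\log(2d)$ comes only from Kane's bound on average
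sensitivity~\cite{Kan14}. With the bound of the recent preprint~\cite{Ope26} in
its place, the same proof gives $\exp(Cd-cn)$.

\paragraph{Related results.}
Peres and Roch~\cite{PR11} proved that $S_n$ is uniformly sub-Gaussian when
$b\lambda^2>1$. Since $S_n$ has bounded variance, this is an instance of
Theorem~\ref{thm:mom} with $d=1$. For independent signs the inequality is due to
Bonami~\cite{Bon70}. For polynomials of Ising models at high temperature,
see~\cite{AKPS19}.

Reconstruction can be possible when $b\lambda^2<1$~\cite{Mos01}, but not from
the census of level $n$~\cite{KS66,MP03}. Koehler and Mossel~\cite{KM22} asked
whether low-degree polynomials fail there too, and Huang and
Mossel~\cite{HM24,HM25} proved that they do, up to degree $e^{cn}$. We use their
result only for Theorem~\ref{thm:rate}, in the following form. If $M$ is
irreducible and $b\lambda^2<1$, there is $c_0>0$ such that, for all large $n$,
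\begin{equation}\label{eq:hm}
\Var\big[\E[f\,|\,\xi_\rho]\big]\leq e^{-c_0n}\Var[f]
\qquad\text{for } f\in\cP_{n,d},\ d\leq c_0n .
\end{equation}
These are the closest earlier results, and we go beyond them in two ways. First,
Theorem~\ref{thm:suff} covers $b\lambda^2\geq1$ and identifies what polynomials
can achieve there. Second, \eqref{eq:hm} controls only conditional means,
whereas the sign of $f$ may be decided on scales far below its standard
deviation. Theorems~\ref{thm:suff}(b) and~\ref{thm:rate} control the sign. Our
range of degrees is smaller than that of~\cite{HM25}, and we do not know whether
Theorem~\ref{thm:rate} extends to degree $e^{cn}$.

Corollary~\ref{cor} is an analogue for trees of the equivalence between
constant-degree polynomials and approximate message passing in rank-one matrix
estimation, due to Montanari and Wein~\cite{MW22}. Distributional consequences of
low-degree bounds are derived in~\cite{HKK26} for noisy permutation-invariant
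models. Signs of polynomials are approximated by polynomials in~\cite{CGMV26}
under high-temperature assumptions, which we do not make.

Several devices in the proofs are borrowed. Sorting the terms of a polynomial by
how they split among subtrees is central to~\cite{HM24,HM25}. Repeating a random
restriction until the Paley-Zygmund inequality succeeds comes
from~\cite{DSTW14,Kan14}. The reduction to a Boolean cube in the proof of
Theorem~\ref{thm:rate} adapts~\cite{Per04,BOW10}, and the estimate it yields is
related to the restriction lemma of~\cite{KKL17}.

\paragraph{Motivation.}
The bounds of~\cite{PR11} were designed for phylogenetic algorithms that infer
ancestral states by linear averaging. The channels used there, $M=e^{tQ}$ with
$Q$ an irreducible rate matrix, have positive entries. It is natural to try to
improve such estimators by adding higher-order terms. Corollary~\ref{cor} says
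how much can be gained in this way, and how. The $\sigma$-fields
$\sigma(S^u(\nu):u\in L_m,\ \nu\in\cK)$ increase to $\cS$. It is therefore
asymptotically optimal, among bounded-degree methods, to average linearly below
a deep fixed level and to apply Bayes' rule above it.

\paragraph{Organization.}
Section~\ref{sec:proof} treats, in order, Theorem~\ref{thm:mom},
Theorem~\ref{thm:suff} and its corollary, Theorem~\ref{thm:rate}, and the
example.

\section{Proofs}\label{sec:proof}

\paragraph{Moments.}
We work in the setting of Theorem~\ref{thm:mom}. A \emph{cylinder of size $r$}
is an event of positive probability that prescribes the states of at most $r$
vertices. Such an event $A$ satisfies
\begin{equation}\label{eq:cyl}
\Prob[A]\geq\kappa^{2r}.
\end{equation}
To see this, close the prescribed set under most recent common ancestors, which
gives at most $2r$ vertices, and extend the prescription to an event of positive
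probability. The probability of that event is a product of at most $2r$ nonzero
entries of $\pi$ and of powers of $M$.

The next lemma trades one degree for two prescribed vertices.

\begin{lemma}\label{lem:pin}
If $f$ has degree at most $d$, $A$ is a cylinder of size $r$, and $p\geq2$, then
\begin{equation*}
\|f\ind_A\|_p^2\leq(p-1)^d\kappa^{-2r-4d}\|f\ind_A\|_2^2 .
\end{equation*}
\end{lemma}
\begin{proof}
We use induction on $d$, for all $r$ at once. The case $d=0$ follows from
\eqref{eq:cyl}, since $\Prob[A]^{2/p-1}\leq\kappa^{-2r}$.

Let $d\geq1$. Conditioned on $A$, the process is again a Markov chain on the
forest, with transition matrices that depend on the edge. Reveal the vertices
$v_1,v_2,\ldots$ one at a time, parents before children, and let
$f=f_0+\sum_s\Delta_s$ be the corresponding martingale decomposition under
$\Prob[\,\cdot\,|\,A]$, with $f_0$ constant.

Consider a term of $f$ that depends on a set $B$ of at most $d$ vertices. Let
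$B_s$ consist of the nearest revealed ancestors of the vertices of $B$ after $s$
steps, where a vertex counts as its own ancestor. Then $|B_s|\leq d$, and the
conditional mean of the term at step $s$ depends only on the states in $B_s$. If
$v_s\notin B_s$, the term contributes nothing to $\Delta_s$. Otherwise its
contribution depends only on $v_s$, the parent of $v_s$ (if any), and
$B_s\setminus\{v_s\}$.

Partition $A$, according to the states of $v_s$ and its parent, into cylinders
$A'$ of size $r+2$. On each of them, $\Delta_s$ agrees with a polynomial of
degree at most $d-1$. Since $p\geq2$, the induction hypothesis gives
\begin{equation*}
\|\Delta_s\ind_A\|_p^2\leq\sum_{A'}\|\Delta_s\ind_{A'}\|_p^2
\leq(p-1)^{d-1}\kappa^{-2r-4d}\|\Delta_s\ind_A\|_2^2 .
\end{equation*}
Rio's inequality~\cite{Rio09} states that
$\|X+Z\|_p^2\leq\|X\|_p^2+(p-1)\|Z\|_p^2$ whenever $p\geq2$ and
$\E[Z\,|\,X]=0$. Iterating it under $\Prob[\,\cdot\,|\,A]$, we get
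\begin{equation*}
\|f\ind_A\|_p^2\leq\|f_0\ind_A\|_p^2+(p-1)\sum_s\|\Delta_s\ind_A\|_p^2 .
\end{equation*}
Apply the case $d=0$ to $f_0$. The claim follows because $f_0\ind_A$ and the
$\Delta_s\ind_A$ are orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
The first claim is Lemma~\ref{lem:pin} with $r=0$. If $\|f\|_2\leq1$, then
$\E|f|^{2q/d}\leq(2q\kappa^{-4})^q$ for every integer $q\geq1$: use the first
claim if $q\geq d$, and Jensen's inequality otherwise. Now sum the exponential
series, using $q^q\leq e^qq!$.
\end{proof}

We record two facts for later use. Put $\alpha=\frac14(\kappa^8/9)^d$. By
Theorem~\ref{thm:mom} with $p=4$ and the Paley-Zygmund inequality, every $f$ as
in that theorem and every $\sigma$-field $\mathcal{G}$ satisfy
\begin{equation}\label{eq:pz}
\E[f^4]\leq\frac{\E[f^2]^2}{4\alpha},\qquad
\Prob\Big[\E[f^2\,|\,\mathcal{G}]\geq\tfrac12\E[f^2]\Big]\geq\alpha .
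\end{equation}
Next, let $(Z_u)$ be finitely many independent variables, and let $h$ be a sum
of bounded functions of at most $d$ of them. Let $\Lambda$ be an independent
random set with $\Prob[u\in\Lambda]\leq\delta$ for all $u$. Then
\begin{equation}\label{eq:es}
\E\big[\Var[h\,|\,\Lambda,(Z_u)_{u\notin\Lambda}]\big]\leq d\delta\,\E[h^2].
\end{equation}
Indeed, in terms of the Hoeffding decomposition $h=\sum_{|B|\leq d}h_B$, the
left side equals $\sum_B\Prob[B\cap\Lambda\neq\emptyset]\,\|h_B\|_2^2$.

\paragraph{Limits of polynomials.}
Let $Y_u$ be the configuration strictly below $u$. Let $\mu_i$ be its law given
$\xi_u=i$, and put $\mu=\sum_i\pi_i\mu_i$. Given $\cF_m$, with states
$x\in[k]^{L_m}$ on level $m$, the family $Y=(Y_u)_{u\in L_m}$ has law
$\mu_x=\bigotimes_u\mu_{x_u}$.

Until the end of the proof of Corollary~\ref{cor} we assume $M>0$. The state of
$u$ enters the law of $Y_u$ through only $b$ edges, so
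\begin{equation}\label{eq:dens}
\kappa^b\leq d\mu_i/d\mu\leq\kappa^{-b}.
\end{equation}
Thus, for fixed $m$, the measures $\Prob$, $\mu_x$ and $\mu^{\otimes L_m}$ define
equivalent $L^2$ norms on functions of $Y$, and the same weak convergence.

Let $\cS_u\subseteq\sigma(Y_u)$ be the analogue of $\cS$ for the subtree rooted
at $u$. Since $S^u(\nu)$ is the sum of $S^v((bM)^{-1}\nu)$ over the children $v$
of $u$, we have
\begin{equation}\label{eq:join}
\cS=\bigvee_{u\in L_m}\cS_u\qquad\text{for every }m.
\end{equation}
For $u\in L_m$, define two projections on $L^2(\mu^{\otimes L_m})$, both acting
on the coordinate $Y_u$ only. The first, $\Pi_u$, integrates out $Y_u$. The
second, $Q_u$, is the identity minus conditional expectation on $\cS_u$.
Operators attached to different vertices commute. By \eqref{eq:join}, for
$\Lambda\subseteq L_m$, a function is annihilated by all $Q_u$, $u\in\Lambda$,
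exactly when it is measurable for $\cS\vee\sigma(Y_v:v\in L_m\setminus\Lambda)$.

\begin{lemma}\label{lem:slice}
Suppose Theorem~\ref{thm:suff}(a) holds for degree $D$, and let $u\in L_m$. Let
$\varphi_n$ be functions of level $n$ that have degree at most $D$ in the states
of $L_n^u$ whenever the other states are fixed. If $\varphi_n\to\Phi$ weakly
along a subsequence, then $Q_u\Phi=0$.
\end{lemma}
\begin{proof}
Let $\psi$ be a bounded function of $(Y_v)_{v\neq u}$. Integrating
$\psi\varphi_n$ over these coordinates gives polynomials of degree at most $D$
on $L_n^u$. They converge weakly to the corresponding integral of $\psi\Phi$,
which is therefore $\cS_u$-measurable. So the integral of $\psi\,Q_u\Phi$ over
$(Y_v)_{v\neq u}$ vanishes for every $\psi$, and $Q_u\Phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}(a)]
We use induction on $d$, the case $d=0$ being trivial. For every $m$, the limit
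$F$ is a function of $(Y_u)_{u\in L_m}$.

\emph{Step 1: modulo $L^2(\cS)$, the limit is additive.}
Let $u\neq v$ be in $L_m$. The terms of $f_n$ that involve no vertex below $v$
cancel in $f_n-\Pi_vf_n$. The other terms involve at most $d-1$ vertices below
$u$. By Lemma~\ref{lem:slice}, $Q_u(F-\Pi_vF)=0$. Hence $F_u:=Q_uF$ is a
function of $Y_u$ alone. Since $Q_uF_u=F_u$ and $Q_vF_u=0$ for $v\neq u$,
\begin{equation}\label{eq:add}
F-\sum_{u\in L_m}F_u\in L^2(\cS).
\end{equation}

\emph{Step 2: the summands are small.}
Fix $x\in[k]^{L_m}$. By \eqref{eq:join}, \eqref{eq:add} and Fubini's theorem,
$\E_{\mu_x}[F\,|\,Y_u]-\E_{\mu_x}[F]$ is $F_u$ plus an $\cS_u$-measurable
function. These two parts are orthogonal in $L^2(\mu)$. Independence and
\eqref{eq:dens} now give
\begin{equation*}
\Var_{\mu_x}[F]\geq\sum_{u\in L_m}\Var_{\mu_x}\big[\E_{\mu_x}[F\,|\,Y_u]\big]
\geq\kappa^b\sum_{u\in L_m}\|F_u\|_2^2 .
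\end{equation*}
Averaging over $x$ and using martingale convergence, we obtain
\begin{equation*}
\varepsilon_m:=\sum_{u\in L_m}\|F_u\|_2^2
\leq\kappa^{-b}\,\E\big[\Var[F\,|\,\cF_m]\big]\longrightarrow0 .
\end{equation*}

\emph{Step 3: their conditional means can be matched within $\cS$.}
For $G\in L^2(\mu)$, call $(\int G\,d\mu_i)_{i\in[k]}$ the \emph{mean vector} of
$G$. Let $U\subseteq\R^k$ be the space of mean vectors of elements of
$L^2(\cS)$. It contains $\cK$, because $S^\rho(\nu)$ has mean vector $\nu$. It
is $M$-invariant, because evaluating $G$ on the subtree of a child multiplies
the mean vector by $M$. Consequently $\sqrt b\,M$ induces on $\R^k/U$ an
operator $\bar M$ of spectral radius at most $1$.

Let $g_u$ be the mean vector of $F_u$, so that
$\|g_u\|_\infty\leq\kappa^{-1/2}\|F_u\|_2$, and let $\bar g_u$ be its class
modulo $U$. We claim that $\bar g_u=0$. Fix $u\in L_m$ and apply $Q_u$ to
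\eqref{eq:add} at level $m+1$. This shows that $F_u-\sum_vF_v$ is
$\cS_u$-measurable, where $v$ runs over the children of $u$. Therefore
$\bar g_u=b^{-1/2}\bar M\sum_v\bar g_v$. The same relation holds at every
vertex, so the vectors
\begin{equation*}
s_t=b^{-t/2}\sum_{v\in L^u_{m+t}}\bar g_v
\end{equation*}
satisfy $s_t=\bar Ms_{t+1}$. By the Cauchy-Schwarz inequality,
$\|s_t\|^2=O(\varepsilon_{m+t})\to0$.

All $s_t$ lie in $\bigcap_l\operatorname{Im}\bar M^l$. On this space $\bar M$ is
invertible, the eigenvalues of $\bar M^{-1}$ have modulus at least $1$, and
$s_t=\bar M^{-t}s_0$. The vectors $s$ with $\bar M^{-t}s\to0$ form an invariant
subspace on which all eigenvalues of $\bar M^{-1}$ have modulus less than $1$.
That subspace is therefore zero, and $\bar g_u=s_0=0$.

\emph{Step 4: conclusion.}
Fix a linear map $U\to L^2(\cS)$ that sends each vector to a function with that
mean vector. Applying it to $g_u$ on the subtree of $u$ gives
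$G_u\in L^2(\cS_u)$ with mean vector $g_u$ and $\|G_u\|_2\leq C\|F_u\|_2$, where
$C=C(b,M)$. Given $\cF_m$, the variables $F_u-G_u$, $u\in L_m$, are independent
and centered. By \eqref{eq:add}, the squared distance from $F$ to $L^2(\cS)$ is
at most
\begin{equation*}
\Big\|\sum_{u\in L_m}(F_u-G_u)\Big\|_2^2=\sum_{u\in L_m}\|F_u-G_u\|_2^2
\leq(1+C)^2\varepsilon_m .
\end{equation*}
Letting $m\to\infty$ completes the induction.
\end{proof}

\paragraph{Limits of signs.}
We next show that a polynomial is nearly constant, relative to its own size,
once all but a sparse set of subtrees have been revealed.

Fix $m\geq0$ and let $\theta=1-\kappa^{2b+1}$. Declare each edge below level $m$
open with probability $\theta$, independently of everything else. For $t\geq m$,
let $\Lambda_t$ be the set of vertices of $L_t$ joined to level $m$ by an open
path. Let $\cE_t$ be generated by $\cF_t$, the sets
$\Lambda_m,\ldots,\Lambda_t$, and the $Y_u$ with $u\in L_t\setminus\Lambda_t$.
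These $\sigma$-fields increase with $t$. For $f\in\cP_{n,d}$, put
\begin{equation*}
q_t=\E[f^2\,|\,\cE_t],\qquad w_t=\Var[f\,|\,\cE_t],\qquad R_t=w_t/q_t\in[0,1],
\end{equation*}
with $R_t=0$ if $q_t=0$. When $q_t>0$,
\begin{equation}\label{eq:min}
R_t=\min_{a\in\R}\E[(af-1)^2\,|\,\cE_t].
\end{equation}

\begin{lemma}\label{lem:restr}
For all $m$, $d$ and $\varepsilon>0$ there is $t>m$ such that
$\E[R_t]\leq\varepsilon$ for all $n>t$ and all $f\in\cP_{n,d}$.
\end{lemma}
\begin{proof}
The minimizer in \eqref{eq:min} at time $t$ is a candidate at time $t+1$, and
$q_t=0$ forces $q_{t+1}=0$. So $(R_t)$ is a supermartingale.

Choose $s\geq1$ with $4d\theta^s/\varepsilon\leq\alpha/2$, and let $t+s<n$.
Apply \eqref{eq:es}, given $\cE_t\vee\cF_{t+s}$, to the unrevealed $Y_u$ with
$u\in L_{t+s}$. This gives $\E[w_{t+s}\,|\,\cE_t]\leq d\theta^sq_t$. Given
$\cE_t$, the function $f$ is a polynomial of degree at most $d$ on a forest with
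fixed root states. By \eqref{eq:pz} and Markov's inequality, with conditional
probability at least $\alpha/2$ we have both $q_{t+s}\geq q_t/2$ and
$w_{t+s}\leq\varepsilon q_t/4$, and hence $R_{t+s}\leq\varepsilon/2$.

Stop at the first of the times $m+s,\ldots,m+ls$ at which $R\leq\varepsilon/2$,
or at $m+ls$ if there is none. Optional stopping gives
$\E[R_{m+ls}]\leq\varepsilon/2+(1-\alpha/2)^l$, which is at most $\varepsilon$
for large $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}(b)]
Fix $m$. We resample levels $0,\ldots,m$ without changing any linear estimator
$S^u(\nu)$, and show that $H$ does not change either.

\emph{Step 1: a coupling.}
Let $\ell_v(j)$ be the density of $\mu_j$ with respect to $\mu$ on $\cS_v$. By
\eqref{eq:join} and Bayes' rule, given $\cS\vee\cF_{t-1}$ the states $\xi_v$,
$v\in L_t$, are independent. If the parent of $v$ has state $i$, then $\xi_v=j$
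with probability
\begin{equation*}
M^v_{ij}=\frac{M_{ij}\ell_v(j)}{\sum_lM_{il}\ell_v(l)}\geq\kappa^{2b+1}=1-\theta,
\end{equation*}
where we used \eqref{eq:dens}.

Given $\xi$ and the percolation, construct $\xi'$ as follows. Sample levels
$0,\ldots,m$ afresh from their conditional law given $\cS$. Then proceed
downwards. Suppose the parent of $v$ has states $i$ and $i'$ in the two copies.
If $i=i'$, or if the edge above $v$ is closed, set $\xi'_v=\xi_v$. Otherwise
sample $\xi'_v$ afresh from the probability vector
$\theta^{-1}(M^v_{i'j}-(1-\theta)M^v_{ij})_{j}$.

Given $\cS$ and the previous levels of both copies, the new states $\xi'_v$ are
independent with laws $(M^v_{i'j})_j$. So $\xi'$ and $\xi$ have the same
conditional law given $\cS$. It follows that $\xi'$ has law $\Prob$, and that
every $\cS$-measurable function takes the same value at $\xi$ and $\xi'$ almost
surely. By construction, $Y'_u=Y_u$ for all $t\geq m$ and
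$u\in L_t\setminus\Lambda_t$.

\emph{Step 2: sandwiching the sign.}
Fix $\varepsilon>0$, take $t$ from Lemma~\ref{lem:restr}, and let $f=f_n$ with
$n>t$. Let $x\in[k]^{L_t}$ and $\Lambda\subseteq L_t$. On the event
$\{\xi_{L_t}=x,\ \Lambda_t=\Lambda\}$, both $q_t$ and the minimizer in
\eqref{eq:min} are given by functions, say $q$ and $a$, of the level-$n$ states
not below $\Lambda$. Define functions on all of $[k]^{L_n}$ by
\begin{equation*}
\chi_n^{x,\Lambda}=\ind\{a>0\},\qquad\varphi_n^{x,\Lambda}=(af_n-1)^2
\end{equation*}
where $q>0$, and let both be $0$ where $q=0$. Then, everywhere,
\begin{equation*}
\big|\ind\{f_n>0\}-\chi_n^{x,\Lambda}\big|\leq\varphi_n^{x,\Lambda}.
\end{equation*}
Indeed, where $q>0$ the two indicators can differ only if $af_n\leq0$. Where
$q=0$ we have $f_n=0$, since $\mu_x$ charges every configuration of level $n$.

By \eqref{eq:pz} applied to $af_n-1$, and since $R_t\leq1$, the functions
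$\varphi_n^{x,\Lambda}$ are bounded in $L^2(\mu_x)$. There are finitely many
pairs $(x,\Lambda)$. Along a further subsequence, all $\chi_n^{x,\Lambda}$ and
$\varphi_n^{x,\Lambda}$ therefore have weak limits $\chi^{x,\Lambda}$ and
$\Phi^{x,\Lambda}$, and
\begin{equation}\label{eq:sand}
|H-\chi^{x,\Lambda}|\leq\Phi^{x,\Lambda}\ \text{ a.s.},\qquad
\E\big[\Phi^{\xi_{L_t},\Lambda_t}\big]\leq\varepsilon .
\end{equation}

\emph{Step 3: conclusion.}
The function $\varphi_n^{x,\Lambda}$ has degree at most $2d$ in the states below
$\Lambda$ when the others are fixed. By part (a) and Lemma~\ref{lem:slice},
$\Phi^{x,\Lambda}$ is measurable for
$\cS\vee\sigma(Y_u:u\in L_t\setminus\Lambda)$. So is $\chi^{x,\Lambda}$. On
$\{\Lambda_t=\Lambda\}$, each of them thus takes the same value at $\xi$ and
$\xi'$ almost surely. Applying \eqref{eq:sand} to both copies, with
$x=\xi_{L_t}$, gives $\E|H(\xi)-H(\xi')|\leq2\varepsilon$. The coupling does not
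depend on $\varepsilon$, so $H(\xi)=H(\xi')$ almost surely.

For every $\cF_m$-measurable $\psi$, we now have
\begin{equation*}
\E[H\psi]=\E[H(\xi')\psi(\xi')]=\E[H(\xi)\psi(\xi')]
=\E\big[H\,\E[\psi\,|\,\cS]\big]=\E\big[\E[H\,|\,\cS]\,\psi\big].
\end{equation*}
Since $m$ is arbitrary, $H=\E[H\,|\,\cS]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Level $n+1$ is obtained from level $n$ by applying independent random maps
$[k]\to[k]$ along the edges, and fixing these maps does not raise degrees. Both
optimal values are therefore monotone in $n$. They are also monotone in $d$, so
the limits exist.

By Theorem~\ref{thm:mom}, $S_n^u(\nu)\to S^u(\nu)$ in every $L^p$, $p<\infty$,
and the limits have all exponential moments. Hence polynomials in the $S^u(\nu)$
are dense in $L^2(\cS)$. It follows that for $Z\in L^2(\cS)$ and $\varepsilon>0$
there is $d$ such that $Z$ is within $\varepsilon$ of $\cP_{n,d}$ for all large
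$n$. Taking $Z=\E[g(\xi_\rho)\,|\,\cS]$ gives the upper bound in the first
formula. The minimizers are bounded in $L^2$, so the lower bound follows from
Theorem~\ref{thm:suff}(a) and weak lower semicontinuity of the norm.

For the second formula, let $\hat\xi_n\in\mathcal{T}_{n,d}$. After subtracting
small constants, we may assume that the polynomials defining $\hat\xi_n$ never
vanish. Expanding in products of their signs writes $\ind\{\hat\xi_n=i\}$ as a
combination, with coefficients in $[-1,1]$, of at most $2^d$ signs of
polynomials of degree at most $d^2$. By Theorem~\ref{thm:suff}(b), all its weak
limit points are $\cS$-measurable. With $p_i=\Prob[\xi_\rho=i\,|\,\cS]$, this
gives
\begin{equation*}
\Prob[\hat\xi_n=\xi_\rho]=\E[p_{\hat\xi_n}]+o(1),
\end{equation*}
and the upper bound follows. Conversely, approximate each $p_i$ within
$\varepsilon$ in $L^2$ by an element of $\cP_{n,d}$, with $d\geq k^2$ fixed. Let
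$\hat\xi_n$ be the least index of a largest approximant. Then
$\hat\xi_n\in\mathcal{T}_{n,d}$ and
$\E[p_{\hat\xi_n}]\geq\E[\max_ip_i]-2k\varepsilon$.
\end{proof}

\paragraph{Rates below the threshold.}
Now let $M$ be irreducible with $b\lambda^2<1$. In particular, $M$ is aperiodic.
The measures $\mu_x$ may be mutually singular, but they assign comparable norms
to polynomials.

\begin{lemma}\label{lem:gram}
There is $c_1\in(0,1/2)$ such that, for all large $n$, all $d,m\leq c_1n$, all
$x,x'\in[k]^{L_m}$ and all $h\in\cP_{n,d}$,
\begin{equation*}
\int h^2\,d\mu_{x'}\leq2\int h^2\,d\mu_x .
\end{equation*}
\end{lemma}
\begin{proof}
First let $h$ depend only on $L_n^u$, for a single $u\in L_m$. If $c_1$ is
small, \eqref{eq:hm} applies to $h^2$ on the subtree of $u$. Together with
\eqref{eq:pz}, it gives
\begin{equation*}
\pi_i\Big(\int h^2d\mu_i-\int h^2d\mu\Big)^2
\leq e^{-c_0n/2}(9\kappa^{-8})^d\Big(\int h^2d\mu\Big)^2 .
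\end{equation*}
For small $c_1$ and large $n$, the quadratic form $\int h^2d\mu_i$ thus lies
between $1-\delta$ and $1+\delta$ times $\int h^2d\mu$, where
$\delta=e^{-c_0n/8}$. Inequalities between positive semidefinite forms are
preserved by tensor products, and $\cP_{n,d}$ lies in the tensor product of
these $b^m$ spaces of polynomials. It remains to note that
$(\frac{1+\delta}{1-\delta})^{b^m}\leq2$ for small $c_1$ and large $n$.
\end{proof}

We also need a quantitative substitute for Lemma~\ref{lem:restr}. For
$z\in\{0,1\}^N$, let $z^a$ be $z$ with coordinate $a$ flipped. Let $I(N,D)$ be
the maximum, over polynomials $h$ of degree at most $D$ on $\{0,1\}^N$, of the
average over $z$ of the number of $a$ with
$\ind\{h(z)>0\}\neq\ind\{h(z^a)>0\}$. Kane~\cite{Kan14} proved that
$I(N,D)\leq\sqrt N(\log N)^{O(D\log D)}2^{O(D^2\log D)}$ for $N,D\geq2$. In
particular, for an absolute constant $C$,
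\begin{equation}\label{eq:kane}
I(N,D)\leq N^{3/4}\exp(CD^2\log D).
\end{equation}
The bound of~\cite{Ope26} is $I(N,D)\leq8D\sqrt N$. The next lemma turns bounds
on changes of sign into bounds on changes of magnitude.

\begin{lemma}\label{lem:steep}
Let $h$ have degree at most $D\geq1$ on $\{0,1\}^N$, and put $K=2(D+1)$. Call an
edge of the cube \emph{steep} if $|h|$ at one end exceeds $K$ times $|h|$ at the
other. The fraction of steep edges is at most $C^D\sqrt{I(N,2D)/N}$, where $C$
is an absolute constant.
\end{lemma}
\begin{proof}
Let $B(z)$ be the set of pairs $(a,e)\in[N]\times\{0,1\}$ such that $\{z,z^a\}$
is steep and $|h|$ is larger at the end whose $a$-th coordinate is $e$. Put
$J(z)=\sum_a|B(z)\triangle B(z^a)|$, and let $\E$ denote the uniform average
over $z$. Each condition $(a,e)\in B(z)$ says that a polynomial of degree at
most $2D$ is positive, so $\E[J]\leq2NI(N,2D)$. We must bound $\bar B/N$, where
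$\bar B=\E|B(z)|$, and we may assume $\bar B>0$.

Pick $z$ with probability proportional to $|B(z)|$. Then pick
$\omega_l=(a_l,e_l)$, $l=0,\ldots,D$, independently and uniformly from $B(z)$.
Let $\gamma$ be the law of $(z,\omega_0,\ldots,\omega_D)$, and let $\tau_l$ be
the map that replaces $z$ by $z^{a_l}$ and keeps $\omega_0,\ldots,\omega_D$. The
pair $(z,\omega_l)$ is uniform on $\{(z,\omega):\omega\in B(z)\}$, so its law is
invariant under $\tau_l$. Uniform laws on two nonempty sets $B,B'$ are within
$|B\triangle B'|/|B|$ in total variation. Hence
\begin{equation*}
\|\tau_l\gamma-\gamma\|_{\rm TV}
\leq\frac{D}{\bar B}\,\E\sum_{(a,e)\in B(z)}
\min\Big\{1,\frac{|B(z)\triangle B(z^a)|}{|B(z)|}\Big\}
\leq\frac{D}{\bar B}\,\E\sqrt J,
\end{equation*}
because the sum is at most $\min\{|B|,J/|B|\}\leq\sqrt J$.

Consider the $2^{D+1}$ compositions of subsets of the $\tau_l$. The probability
that one of them takes our sample outside the support of $\gamma$ is at most
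$2^{D+1}(D+1)D\sqrt{\E[J]}/\bar B$. The probability that two of the $\omega_l$
coincide is at most $\binom{D+1}{2}/\bar B$.

One of these two events must occur. Otherwise the directions $a_l$ span a
subcube of dimension $D+1$ through $z$, on which $|h|$ drops by a factor greater
than $K$ at every step away from the corner $z^*$ given by $z^*_{a_l}=e_l$. Then
$h(z^*)\neq0$, and the sum of $|h|$ over the other corners is at most
$((1+1/K)^{D+1}-1)|h(z^*)|<|h(z^*)|$. This is impossible, since the alternating
sum of $h$ over a subcube of dimension $D+1$ vanishes. Therefore
\begin{equation*}
\bar B\leq2^{D+1}(D+1)D\sqrt{2NI(N,2D)}+\tbinom{D+1}{2},
\end{equation*}
and the claim follows because $I(N,2D)\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Replacing $f$ by $f-\zeta$, we may take $\zeta=0$. We may also assume that $n$
is large and $d\leq c_1n$, since otherwise the bound is trivial for large $C$.
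Put $t=\lfloor c_1n/2\rfloor$.

\emph{Step 1: a coupling.}
Let $\xi$ have law $\Prob_i$, and build $\xi'$ of law $\Prob_j$ from the root
down. Set $\xi'_v=\xi_v$ if the copies agree at the parent of $v$, and otherwise
apply $M$ with fresh randomness. Choose $l$ with $M^l>0$. Given $\xi$, a
disagreement dies out within $l$ steps along any fixed path with probability at
least $\kappa$. So there is $\vartheta=\vartheta(M)\in(0,1)$ such that, for
large $t$, it survives $t$ steps with probability at most $\vartheta^t$.

From now on, condition on levels $0,\ldots,2t$ of $\xi$. Then
$Y=(Y_u)_{u\in L_{2t}}$ has a product law $\mu_x$. Let
$\Lambda\subseteq L_{2t}$ be the set of disagreements. Let
$\Lambda^+\supseteq\Lambda$ be the set of vertices of $L_{2t}$ whose ancestor on
level $t$ is a disagreement. The pair $(\Lambda^+,\Lambda)$ is independent of
$Y$, and
\begin{equation*}
\Prob[u\in\Lambda^+]\leq\vartheta^t,\qquad
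\Prob[u\in\Lambda\,|\,\Lambda^+]\leq\vartheta^t .
\end{equation*}
Let $\mathcal{G}=\sigma(\Lambda^+,(Y_u)_{u\notin\Lambda^+})$ and
$q=\E[f(Y)^2\,|\,\mathcal{G}]$.

\emph{Step 2: $f(Y)^2$ is rarely much smaller than $q$.}
Let $\widetilde Y$ be obtained from $Y$ by resampling the coordinates in
$\Lambda^+$ from $\mu_x$. Take $N=\lfloor\vartheta^{-t/2}\rfloor$ independent
copies $\Lambda^1,\ldots,\Lambda^N$ of $\Lambda^+$, and put
$A_u=\{a:u\in\Lambda^a\}$. Fix an integer $r$ with
$b^2\vartheta^{r/2}\leq\vartheta$. The probability that $|A_u|>r$ for some $u$
is at most $b^{2t}(N\vartheta^t)^r\leq\vartheta^t$.

For each $u$, take independent samples from $\mu_{x_u}$ indexed by
$\{0,1\}^{A_u}$. For $z\in\{0,1\}^N$, let $Y(z)$ use at $u$ the sample indexed
by the restriction of $z$ to $A_u$. For every $z$ and $a$, the pair
$(Y(z),Y(z^a))$ has the law of $(Y,\widetilde Y)$. If all $|A_u|\leq r$, then
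$z\mapsto f(Y(z))$ has degree at most $D=rd$. With $K=2(D+1)$,
Lemma~\ref{lem:steep} gives
\begin{equation*}
\Prob\big[|f(\widetilde Y)|>K|f(Y)|\big]\leq\eta:=\vartheta^t+C^D\sqrt{I(N,2D)/N}.
\end{equation*}
Given $\Lambda^+$ and $Y$, we have $f(\widetilde Y)^2\geq q/2$ with probability
at least $\alpha$, by \eqref{eq:pz}. Hence
\begin{equation}\label{eq:low}
\Prob\big[f(Y)^2<q/(2K^2)\big]\leq\eta/\alpha .
\end{equation}

\emph{Step 3: the change in $f$ is rarely comparable to $\sqrt q$.}
Condition further on levels $0,\ldots,2t$ of $\xi'$ and on
$(Y_u)_{u\notin\Lambda}$. Let $\bar f$ and $w$ be the conditional mean and
variance of $f(Y)$. The families $Y$ and $Y'$ agree off $\Lambda$, and on
$\Lambda$ each has a product law. Applying Lemma~\ref{lem:gram} to $f-\bar f$,
with the coordinates off $\Lambda$ fixed, shows that $f(Y')-\bar f$ has
conditional second moment at most $2w$. So $f(Y)-f(Y')$ has conditional second
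moment at most $6w$. By \eqref{eq:es},
$\E[w\,|\,\mathcal{G}]\leq d\vartheta^tq$. Markov's inequality, given
$\mathcal{G}$, yields
\begin{equation}\label{eq:high}
\Prob\big[(f(Y)-f(Y'))^2>q/(8K^2)\big]\leq48K^2d\vartheta^t .
\end{equation}

Outside the events in \eqref{eq:low} and \eqref{eq:high} we have
$|f(Y)-f(Y')|\leq|f(Y)|/2$, so $f(Y)>0$ exactly when $f(Y')>0$. Thus, for a
constant $C=C(b,M)$,
\begin{equation*}
\big|\Prob_i[f>0]-\Prob_j[f>0]\big|
\leq C^d\Big(\vartheta^t+\sqrt{I(N,2rd)/N}\Big).
\end{equation*}
Since $t$ and $\log N$ are of order $n$, the theorem follows from
\eqref{eq:kane}. Using $I(N,D)\leq8D\sqrt N$ instead gives $\exp(Cd-cn)$.
\end{proof}

\paragraph{An example.}
Finally, we show that Theorem~\ref{thm:suff}(a) fails for degree $n$. Take
$b=384$ and states $\xi_v=(a_v,s_v)\in\{\pm1\}^2$. For a child $v$ of $u$, let
\begin{equation*}
a_v=a_u\tau_v,\qquad s_v=s_ua_v\tau'_v,
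\end{equation*}
where the $\tau_v$ and $\tau'_v$ are independent signs with means $1/8$ and
$2/\sqrt b$, respectively. Then $M>0$ and $\pi$ is uniform. The functions of $a$
carry the eigenvalues $1$ and $1/8$, and the span of $s$ and $as$ carries the
eigenvalues $\pm(2b)^{-1/2}$. So $b\lambda^2=6$, and $\cK$ consists of the
functions of $a$. In particular, $\cS$ is independent of $s_\rho$.

Put $A_y=a_y$ and $B_y=s_y$ for $y\in L_n$. Split the children of each higher
vertex $u$ into two equal halves $C_1(u)$ and $C_2(u)$, and set
\begin{equation*}
A_u=\frac{16}{b}\sum_{v\in C_1(u)}A_v,\qquad
B_u=\frac1{\sqrt b}\sum_{v\in C_2(u)}A_vB_v .
\end{equation*}
Given $\xi_u$, the variables $A_u$ and $B_u$ are independent. By induction their
conditional means are $a_u$ and $s_u$. Their conditional second moments are at
most $3/2$ and $4$, also by induction, because
$1+\frac{128}{b}\cdot\frac32=\frac32$ and $1+\frac12\cdot\frac32\cdot4=4$. For
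$n\geq1$ we have $B_\rho\in\cP_{n,n}$, with $\E[B_\rho s_\rho]=1$ and
$\E[B_\rho^2]\leq4$. Hence $B_\rho$ has correlation at least $1/2$ with
$s_\rho$, and none of its weak limit points is $\cS$-measurable.

\begin{thebibliography}{DSTW14}

\bibitem[AKPS19]{AKPS19}
R.~Adamczak, M.~Kotowski, B.~Polaczyk, and M.~Strzelecki.
\newblock A note on concentration for polynomials in the {I}sing model.
\newblock {\em Electron. J. Probab.}, 24, 2019.

\bibitem[Bon70]{Bon70}
A.~Bonami.
\newblock \'Etude des coefficients de {F}ourier des fonctions de $L^p(G)$.
\newblock {\em Ann. Inst. Fourier}, 20(2):335--402, 1970.

\bibitem[BOW10]{BOW10}
E.~Blais, R.~O'Donnell, and K.~Wimmer.
\newblock Polynomial regression under arbitrary product distributions.
\newblock {\em Machine Learning}, 80, 2010.

\bibitem[CGMV26]{CGMV26}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan.
\newblock Low-degree learning from localization schemes.
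\newblock arXiv:2604.06109, 2026.

\bibitem[DSTW14]{DSTW14}
I.~Diakonikolas, R.~A. Servedio, L.-Y. Tan, and A.~Wan.
\newblock A regularity lemma and low-weight approximators for low-degree
polynomial threshold functions.
\newblock {\em Theory of Computing}, 10, 2014.

\bibitem[HKK$^+$26]{HKK26}
J.-T. Hsieh, D.~M. Kane, P.~K. Kothari, J.~Li, S.~Mohanty, and S.~Tiegel.
\newblock Rigorous implications of the low-degree heuristic.
\newblock arXiv:2601.05850, 2026.

\bibitem[HM24]{HM24}
H.~Huang and E.~Mossel.
\newblock Low degree hardness for broadcasting on trees.
\newblock arXiv:2402.13359, 2024.

\bibitem[HM25]{HM25}
H.~Huang and E.~Mossel.
\newblock Optimal low degree hardness for broadcasting on trees.
\newblock arXiv:2502.04861, 2025.

\bibitem[Kan14]{Kan14}
D.~M. Kane.
\newblock The correct exponent for the {G}otsman-{L}inial conjecture.
\newblock {\em Comput. Complexity}, 23(2):151--175, 2014.

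\bibitem[KKL17]{KKL17}
V.~Kabanets, D.~M. Kane, and Z.~Lu.
\newblock A polynomial restriction lemma with applications.
\newblock In {\em STOC}, 2017.

\bibitem[KM22]{KM22}
F.~Koehler and E.~Mossel.
\newblock Reconstruction on trees and low-degree polynomials.
\newblock In {\em NeurIPS}, 2022. arXiv:2109.06915.

\bibitem[KS66]{KS66}
H.~Kesten and B.~P. Stigum.
\newblock Additional limit theorems for indecomposable multidimensional
{G}alton-{W}atson processes.
\newblock {\em Ann. Math. Statist.}, 37:1463--1481, 1966.

\bibitem[Mos01]{Mos01}
E.~Mossel.
\newblock Reconstruction on trees: beating the second eigenvalue.
\newblock {\em Ann. Appl. Probab.}, 11(1):285--300, 2001.

\bibitem[MP03]{MP03}
E.~Mossel and Y.~Peres.
\newblock Information flow on trees.
\newblock {\em Ann. Appl. Probab.}, 13(3):817--844, 2003.

\bibitem[MW22]{MW22}
A.~Montanari and A.~S. Wein.
\newblock Equivalence of approximate message passing and low-degree polynomials
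in rank-one matrix estimation.
\newblock arXiv:2212.06996, 2022.

\bibitem[Ope26]{Ope26}
OpenAI.
\newblock Average sensitivity of polynomial threshold functions.
\newblock Preprint, github.com/openai/math, September 2026.

\bibitem[Per04]{Per04}
Y.~Peres.
\newblock Noise stability of weighted majority.
\newblock arXiv:math/0412377, 2004.

\bibitem[PR11]{PR11}
Y.~Peres and S.~Roch.
\newblock Reconstruction on trees: exponential moment bounds for linear
estimators.
\newblock {\em Electron. Commun. Probab.}, 16:251--261, 2011.

\bibitem[Rio09]{Rio09}
E.~Rio.
\newblock Moment inequalities for sums of dependent random variables under
projective conditions.
\newblock {\em J. Theoret. Probab.}, 22:146--163, 2009.

\end{thebibliography}

\end{document}
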